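# On the validity of single-index models for a missing covariate in linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract** When a covariate $X$ in a linear regression is missing at random, its first two conditional moments can be estimated by smoothing on one linear index of the response and the remaining covariates $Z$. We ask for which populations this reduction is exact. It is exact if $X$ and the error are jointly independent of $Z$. It is also exact if the error is normal and independent of the covariates, and $X$ given $Z$ follows a natural exponential family with canonical link. We show that in every other case it holds for at most countably many values of the coefficient of $X$, whatever the index and the link functions. This requires a smooth positive error density, a condition ruling out binary components of $Z$, and either exponential moments or an independent error whose characteristic function vanishes on no interval. For the partial-residual index only the first case remains, and $Z$ may be binary. For independent normal, logistic or Laplace errors there are no exceptional nonzero coefficients, and $Z$ may again be binary.

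**Keywords** Characterization of normality · Compatibility · Mean-score estimator · Missing at random · Regression · Single-index model

## 1 Introduction

A regression analysis with an incompletely observed covariate usually relies on a second model, which predicts that covariate from the observed variables. The two models describe the same population, so together they may imply more than the analyst intends. Here we consider

$$Y=\beta_0+\beta_1X+\beta_Z^\top Z+\varepsilon,\qquad E(\varepsilon\mid X,Z)=0,\tag{1}$$

where $Q=(Y,Z^\top)^\top$ is always observed, $Z\in\mathbb R^p$, and the scalar $X$ is missing at random (MAR). Our objective is to determine when the conditional mean and variance of $X$ given $Q$ depend on a single linear index $Q^\top\gamma$.

Several semiparametric methods need exactly these two moments. They include the augmented weighted estimator of Robins et al. (1994) with the least squares score, and the mean-score estimator of Reilly and Pepe (1995). Wang and Wang (2001) estimated the augmentation by kernel smoothing, which is difficult when $p$ is not small. Sun and Wang (2019) therefore assumed a single-index model and took the partial residual $Y-\beta_Z^\top Z$ as the index. Related reductions underlie predictive mean matching (Little 1988) and the estimator of Hu et al. (2010). Because the links are unspecified, such assumptions appear mild.

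Another line of work studies the compatibility of conditional models; see Besag (1974), Arnold et al. (1999), Liu et al. (2014) and Bartlett et al. (2015). It is well understood there that a normal regression of $Y$ on $(X,Z)$ is compatible with, for example, a normal or logistic regression of $X$ on $Q$. That work mainly concerns specified families of conditional distributions. In our problem only two moments are restricted, and only through unknown functions.

The closest results in form are those on Frisch's problem. Rao (1947) and Fix (1949) asked when a regression between noisy measurements remains linear over a range of coefficients, and were led to normal and stable laws. Lukacs and Laha (1964) and Kagan et al. (1973) give many characterizations by linear regression and constant conditional variance. Akyol et al. (2012) obtained normality from linearity at two signal-to-noise ratios. These results concern independent components and prescribe the regression function. Recently Liu (2026), assuming normal noise, characterized normal priors by a property of posterior means at an accumulating set of noise levels. We borrow from this literature the idea of letting the coefficient vary.

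Our main result is a dichotomy that allows arbitrary links and errors that depend on the covariates. Fix the distribution of $(X,Z,\varepsilon)$, subject to the smoothness, moment and support conditions in Appendix A.1. If the single-index model holds for uncountably many values of $\beta_1$, then either $(X,\varepsilon)$ is independent of $Z$, or $\varepsilon$ is an independent normal error and $X$ given $Z$ follows a natural exponential family. In the second case, both independence and normality of the error are conclusions. To our knowledge this necessity has not been shown before.

Sect. 2 reviews the estimator, and Sect. 3 formulates the problem. Sect. 4 contains the characterization and its consequences. Sect. 5 calculates the bias in a normal model, and Sect. 6 shows that three restrictions in the main theorem are needed. Sect. 7 concludes. All proofs are in the Appendix.

## 2 Brief review of existing methods

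### 2.1 Mean-score estimator

Let $R$ indicate that $X$ is observed, and let $\pi(Q)=P(R=1\mid X,Q)$ be the selection probability. With $W=(1,X,Z^\top)^\top$, the least squares score is $T=W(Y-W^\top\beta)$. The mean-score estimator solves

$$\sum_{i=1}^n\{R_iT_i+(1-R_i)\hat\psi_i\}=0,$$

where $\hat\psi_i$ estimates $\psi_i=E(T_i\mid Q_i)$. As $T$ is quadratic in $X$, the only unknown functions in $\psi$ are $E(X\mid Q)$ and $E(X^2\mid Q)$.

### 2.2 Single-index augmentation

Sun and Wang (2019) estimate both functions by smoothing the complete cases on an index $S$. Let $\psi^S$ denote $T$ with $X$ and $X^2$ replaced by $E(X\mid S,R=1)$ and $E(X^2\mid S,R=1)$. The population version of their estimating function is

$$\Psi(\beta;S,\pi)=E\{RT+(1-R)\psi^S\}.\tag{2}$$

The method needs no model for $\pi$ and no inverse weights. It depends instead on the validity of the index.

## 3 Proposed formulation

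### 3.1 The issue of a valid index

Write $b=\beta_1\ne0$ and $U=Y-\beta_0-\beta_Z^\top Z=bX+\varepsilon$. A valid index must involve $Y$, because $\operatorname{cov}(X,Y\mid Z)=b\operatorname{var}(X\mid Z)\ne0$. Up to location and scale it is therefore $U+\theta^\top Z$ for some $\theta\in\mathbb R^p$. The single-index model states that, for some functions $g$ and $V$,

$$E(X\mid Q)=g(S),\qquad \operatorname{var}(X\mid Q)=V(S),\qquad S=U+\theta^\top Z.\tag{3}$$

The partial-residual index corresponds to $\theta=0$.

For a fixed distribution of $(X,Z,\varepsilon)$, the truth of (3) depends only on $(b,\theta)$. Define

$$\mathcal B=\{b\ne0:\text{(3) holds for some }\theta\},\qquad \mathcal B_0=\{b\ne0:\text{(3) holds with }\theta=0\}.$$

Here $\theta$, $g$ and $V$ may depend on $b$ in any way. Since $b$ is to be estimated, one would like $\mathcal B$ to contain at least an interval. Otherwise the assumption rests on a coincidence between the unknown effect and the nuisance distribution.

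### 3.2 Two families with a valid index

Consider the following cases.

**(I)** $(X,\varepsilon)$ is independent of $Z$.

**(II)** $\varepsilon\sim N(0,\sigma^2)$ is independent of $(X,Z)$, and the distribution of $X$ given $Z=z$ is
$$F_z(dx)=C(z)\exp(x\,\alpha^\top z)\,\mu(dx)$$
for a vector $\alpha$ and a measure $\mu$.

Under (I), the distribution of $X$ given $Q$ depends only on $U$. Under (II), its value at $(U,Z)=(u,z)$ is proportional to

$$\exp\left\{\frac{bx}{\sigma^2}\left(u+\frac{\sigma^2\alpha^\top z}{b}\right)-\frac{b^2x^2}{2\sigma^2}\right\}\mu(dx).\tag{4}$$

Thus (3) holds for every $b\neq0$, with $\theta=0$ under (I) and $\theta=\sigma^2\alpha/b$ under (II). Case (II) includes normal, logistic and Poisson regressions of $X$ on $Z$.

## 4 Characterization results

We use regularity conditions (i)–(iv) in Appendix A.1. Let $q_z(b,u)$ be the density of $U$ given $Z=z$. Let $m_z(b,u)$ and $v_z(b,u)$ be the mean and variance of $X$ given $(U,Z)=(u,z)$. We begin with three lemmas. The first shows that (3) is exactly what the estimator needs if the selection mechanism is left unspecified.

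**Lemma 1** *Assume condition (i) and fix $\theta$. At the true $\beta$, with $b\ne0$, the function (2) vanishes for all selection probabilities with $1/4\le\pi\le3/4$ if and only if (3) holds.*

**Lemma 2** *Under conditions (i) and (ii), for almost every $z$, the functions $q_z$ and $m_z$ are continuously differentiable in $(b,u)$, and $v_z$ is positive and continuously differentiable in $u$. Moreover,*

$$\partial_b\log q_z=-\partial_um_z-m_z\,\partial_u\log q_z,\tag{5}$$

$$v_z\,\partial_u\log q_z=-\partial_bm_z-m_z\,\partial_um_z-\partial_uv_z.\tag{6}$$

These are the classical mass and momentum equations of kinetic theory (Cercignani 1988), with $\varepsilon$ as initial position, $X$ as velocity and $b$ as time. Equation (6) is useful because it recovers the density of $U$ from two conditional moments and their derivatives.

**Lemma 3** *Assume condition (i), and let $\varepsilon\sim N(0,\sigma^2)$ be independent of $(X,Z)$. If $E(X\mid Q)$ is a function of $U+\theta^\top Z$ for one $b\ne0$, then (II) holds with $\alpha=b\theta/\sigma^2$.*

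Lemma 3 is a consequence of Tweedie's formula (Efron 2011). Our main theorem does not assume normal errors.

**Theorem 1** *Under conditions (i)–(iv), the following are equivalent:*

(a) *$\mathcal B$ is uncountable;*

(b) *(I) or (II) holds;*

(c) *for every $b\ne0$ there is a $\theta$ such that $X$ and $Q$ are independent given $U+\theta^\top Z$.*

*Under conditions (i)–(iii) alone, $\mathcal B_0$ is uncountable if and only if (I) holds.*

The proof, in Appendix A.5, differentiates (3) with respect to $b$. By (6), the densities of $S$ given $Z$ form an exponential family. By (5), this can persist as $b$ changes only if the family is trivial or Tweedie's formula holds. The latter yields Stein's (1981) identity for the error, and hence normality.

Theorem 1 leaves countably many possible exceptions, and its first part excludes binary components of $Z$. A different argument removes both limitations for a class of independent errors.

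**Theorem 2** *Assume condition (i). Let $\varepsilon$ be independent of $(X,Z)$, with a positive Lipschitz density $f$ and characteristic function*

$$\exp\left\{-\frac{\sigma_0^2\omega^2}{2}+\int(\cos\omega y-1)\,\nu(y)\,dy\right\},\tag{7}$$

*where $\sigma_0\ge0$ and the Lévy density $\nu$ is even and positive. If (3) holds for one $b\ne0$ with a monotone $g$, then (I) holds. When $f$ is log-concave, $g$ is automatically monotone.*

The logistic, Laplace and hyperbolic secant laws are log-concave and have the form (7); see Steutel and van Harn (2004). With such independent errors, any dependence between $X$ and $Z$ makes every linear index invalid at every $b\neq0$.

**Corollary 1** *Assume conditions (i)–(iii) and suppose that (I) fails. For all but countably many $b$, there is a selection probability with $1/4\le\pi\le3/4$ under which the true $\beta$ is not a root of (2) for the partial-residual index. If also (iv) holds and (II) fails, then for all but countably many $b$ such a selection probability exists for each $\theta$.*

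This follows at once from Lemma 1 and Theorem 1. Note that under (I), $E(Y\mid Z)$ is linear with slope $\beta_Z$. So, apart from the exceptional coefficients, the partial-residual index is valid only when $\beta_Z$ could be estimated consistently by leaving out $X$.

These results also qualify two remarks of Sun and Wang (2019). Joint normality does imply (3), but by Lemma 3 it gives their index only when $X$ and $Z$ are uncorrelated. Their gamma and $t$ simulation is presented as a violation of the model. If its variables are generated independently, as the description indicates, it falls under (I) and satisfies the model exactly.

When several covariates are missing together, the normal case offers no alternative to independence.

**Corollary 2** *Let $X$ have dimension at least two. Assume conditions (i), (ii), (iii)(b) and (iv), with $\operatorname{var}(X\mid Z)$ positive definite. Then $E(X\mid Q)$ and $E(XX^\top\mid Q)$ are functions of one common linear index, for every $\beta_1$ in some nonempty open set, if and only if (I) holds.*

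## 5 Numerical illustration

The bias can be calculated without simulation in a normal model. Let $X$ and a scalar $Z$ be standard bivariate normal with correlation $\rho$. Let $\varepsilon\sim N(0,1)$ be independent of them, and let $\pi$ be constant.

Suppose that $\beta^*$ is a root of (2) with index $Y-\beta_Z^*Z$. Put $t=\operatorname{cov}(Y-\beta_Z^*Z,Z)$ and $\tau^2=1+\beta_1^2(1-\rho^2)$, so that the index has variance $\tau^2+t^2$. The equations for $X$ and $Z$ become

$$\beta_1^*=\beta_1(1-\rho^2)+\rho t,\qquad t=\beta_1^*\left\{\pi\rho+(1-\pi)\frac{\beta_1^*t}{\tau^2+t^2}\right\},$$

and $\beta_Z^*-\beta_Z=\beta_1\rho-t$. Substitution gives a cubic in $t$, which is strictly monotone for the values in Table 1.

**Table 1** Bias of the population root for the partial-residual index, with $\beta_1=0.5$

| $\rho$ | Missing | $\beta_1^*-\beta_1$ | $\beta_Z^*-\beta_Z$ |
|---|---|---|---|
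| 0.25 | 20% | −0.006 | 0.022 |
| 0.25 | 40% | −0.011 | 0.046 |
| 0.25 | 60% | −0.018 | 0.071 |
| 0.50 | 20% | −0.027 | 0.054 |
| 0.50 | 40% | −0.053 | 0.106 |
| 0.50 | 60% | −0.079 | 0.158 |

For $\rho=0.5$ and $n=500$, the full-data asymptotic standard error for $\beta_Z$ is 0.052. The bias is thus one to three such standard errors, in a setting where complete-case analysis is consistent. By (4), the index with $\theta=\rho/\{\beta_1(1-\rho^2)\}$ makes the estimating function unbiased.

## 6 Illustrative examples

In each example, conditions (i)–(iii) hold and both (I) and (II) fail. Condition (iv) holds in the first two.

**Example 1 (The second moment is needed).** Let $(X,Z,\varepsilon)=\xi(N_1,N_2,N_3)$. Here the $N_j$ are jointly normal and standardized, $N_1$ and $N_2$ have correlation $1/2$, and $N_3$ is independent of both. The scale $\xi$ is independent of them and uniform on $\{1,2\}$. Given $\xi$, the regression of $X$ on $Q$ is linear and does not depend on $\xi$. Hence the mean restriction in (3) holds for every $b$.

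**Example 2 (The exceptional set can be infinite).** Let $Z$ be uniform on $\{-1,0,1\}$ and $X\mid Z\sim N(Z,1)$. Let $\varepsilon$ be independent of them, with density $f(e)\propto\exp(-e^2/2)(2+\cos2\pi e)$, where $\pi$ is now the usual constant. If $1/b$ is an integer, the density of $X$ given $(U,Z)=(u,z)$ is proportional to
$$\exp(-x^2/2)\,f(u+z/b-bx).$$
Thus $\mathcal B$ contains $1,1/2,1/3,\ldots$.

**Example 3 (Condition (iv) is needed).** Let $X$ and $Z$ take values in $\{0,1\}$. Given $Z=z$, let $(\varepsilon,X)$ have density proportional to $\exp\{-(1+|x-z|)\cosh e\}$ at $(e,x)$. For $z=0$ and $z=1$, twice the log odds of $X=1$ given $U=u$ are, respectively,

$$(1-2e^{-b})e^u-(2e^b-1)e^{-u},\qquad (2-e^{-b})e^u-(e^b-2)e^{-u}.$$

For $b>\log2$, the four coefficients in parentheses are positive, and each pair has product $4\cosh b-5$. The two functions are therefore translates of each other, and $\mathcal B\supset(\log2,\infty)$.

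## 7 Concluding remarks

Under conditions (i)–(iv), a single-index model for two moments of a missing covariate holds over an interval of coefficients only in cases (I) and (II). Since (I) makes the population residual of $Y$ on $Z$ independent of $Z$, the partial-residual index can be checked in part without observing $X$.

An added linear term gives a wider model. Suppose that $X=\eta^\top Z+X_0$, with $(X_0,\varepsilon)$ independent of $Z$. Applying (I) to $X_0$ shows that $E(X\mid Q)-\eta^\top Z$ and $\operatorname{var}(X\mid Q)$ depend only on the residual of $Y$ on $Z$. This holds for any error distribution, and the smoothing is still univariate.

Our results concern exact validity. Outside the setting of Sect. 5, they do not measure the bias when (3) is only approximately true. We also do not know whether Theorem 2 extends to asymmetric errors or nonmonotone links.

## Appendix A

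### A.1 Regularity conditions

(i) $X$, $Z$ and $\varepsilon$ have finite second moments, $E(\varepsilon\mid X,Z)=0$, and $\operatorname{var}(X\mid Z)>0$ almost surely.

(ii) Given $(X,Z)=(x,z)$, the error has a positive density $f(e\mid x,z)$. It is continuously differentiable in $e$, and $\sup_{e,x}|\partial_ef(e\mid x,z)|<\infty$ for each $z$.

(iii) At least one of the following holds:

- (a) $\varepsilon$ is independent of $(X,Z)$, and its characteristic function vanishes on no interval;
- (b) for almost every $z$, the moment generating function of $(\varepsilon,X)$ given $Z=z$ is finite near the origin.

(iv) There is no $a\ne0$ for which $(a^\top Z)^2$ is almost surely an affine function of $Z$.

Condition (iv) holds if $Z$ has a density, or if its support is a product grid with at least three levels in each coordinate.

The following conventions apply in A.4–A.7. Each proof uses (3) for only countably many pairs $(b,\theta)$. We fix a set $\mathcal Z$ of probability one on which these instances of (3) and the assumed conditions hold given $Z=z$. After translating $Z$, we may suppose that $0\in\mathcal Z$.

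In each setting $q_z$ is positive, and $q_z$, $m_z$ and $v_z$ are continuous in $u$. Hence, for all $z\in\mathcal Z$ and all $s$,

$$m_z(b,s-\theta^\top z)=m_0(b,s)=g(s),\qquad v_z(b,s-\theta^\top z)=V(s).\tag{A.1}$$

Write $p_z(s)=q_z(b,s-\theta^\top z)$ for the density of $S$ given $Z=z$. Condition (i) gives

$$\operatorname{cov}\{g(S),S\mid z\}=b\operatorname{var}(X\mid z),\qquad \int\{s-bg(s)\}p_z(s)\,ds=\theta^\top z.\tag{A.2}$$

By the first identity, $g$ is not constant. By the second, if $p_z=p_0$ for all $z\in\mathcal Z$, then $\theta^\top z=0$ on $\mathcal Z$ and $U$ is independent of $Z$.

### A.2 Proof of Lemma 1

Let $h_j=E(X^j\mid Q)$ for $j=1,2$. Under MAR,
$$\tilde h_j:=E(X^j\mid S,R=1)=E(\pi h_j\mid S)/E(\pi\mid S).$$
Since $E(T)=0$, we have $\Psi=E\{(1-\pi)(\psi^S-\psi)\}$. If (3) holds, then $\tilde h_j=h_j$ and $\Psi=0$.

Conversely, take $\pi=1/2+k(Q)$ with $|k|\le1/4$ and $E(k\mid S)=0$. Then $\tilde h_j=E(h_j\mid S)+2E(kh_j\mid S)$, so

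$$E\{(1-\pi)(\tilde h_j-h_j)\}=2E(kh_j).$$

Let $\zeta_j=\operatorname{sign}\{h_j-E(h_j\mid S)\}$ and $k_j=\{\zeta_j-E(\zeta_j\mid S)\}/8$. This is an admissible choice of $k$, and $E(k_jh_j)=E|h_j-E(h_j\mid S)|/8$.

The first component of $\Psi$ is $-2bE(kh_1)$. Taking $k=k_1$ shows that $h_1$ is a function of $S$. It follows that $\tilde h_1=h_1$ for every $k$, and the second component is $-2bE(kh_2)$. Taking $k=k_2$ completes the proof. □

### A.3 Proof of Lemma 2

For $j=0,1,2$, put
$$M_j(b,u)=\int x^jf(u-bx\mid x,z)\,F_z(dx).$$
Then $M_0=q_z$, $M_1=m_zq_z$ and $M_2=(v_z+m_z^2)q_z$. A density with Lipschitz constant $L$ is bounded by $L^{1/2}$. Dominated convergence therefore gives the stated differentiability, together with

$$\partial_bM_0=-\partial_uM_1,\qquad \partial_bM_1=-\partial_uM_2.$$

The first equation is (5). Subtracting $m_z$ times the first from the second gives
$$q_z(\partial_bm_z+m_z\partial_um_z)+\partial_u(v_zq_z)=0,$$
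which is (6). Finally, $v_z>0$ because $f>0$ and $F_z$ is nondegenerate. □

### A.4 Proof of Lemma 3

The function $L_z(t)=\int\exp\{tx-b^2x^2/(2\sigma^2)\}F_z(dx)$ is finite for all $t$. If $\varphi_\sigma$ is the error density, then

$$q_z(b,u)=\varphi_\sigma(u)L_z(bu/\sigma^2),\qquad m_z(b,u)=(\log L_z)'(bu/\sigma^2).$$

The first identity in (A.1) gives $L_z(t)=C(z)L_0(t+\alpha^\top z)$ with $\alpha=b\theta/\sigma^2$. By uniqueness of Laplace transforms, $F_z(dx)=C(z)e^{x\alpha^\top z}F_0(dx)$. We also record that

$$p_z(s)\propto\exp(s\,\theta^\top z/\sigma^2)\,p_0(s).\tag{A.3}$$

□

### A.5 Proof of Theorem 1

Sect. 3.2 shows that (b) implies (c), and (c) clearly implies (a). Assume (a), and choose one valid $\theta_b$ for each $b\in\mathcal B$.

The graph $\{(b,\theta_b):b\in\mathcal B\}$ is uncountable. Its points of condensation that belong to it form a nonempty set without isolated points. Let $\Gamma$ be a countable dense subset of that set. Then $\Gamma$ is infinite, has no isolated points, and distinct points of $\Gamma$ have distinct first coordinates. Identity (A.1) holds at each point of $\Gamma$. We suppress the dependence of $g$, $V$ and $p_z$ on the point.

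*Step 1: Differentiating the index.* Fix $(b,\theta)\in\Gamma$, and let other points $(b_n,\theta_n)\in\Gamma$ converge to it. Subtract the first identities in (A.1) at the two points. By Lemma 2 and the mean value theorem,

$$(b_n-b)\{\partial_bm_z(b,s-\theta^\top z)-\partial_bm_0(b,s)+o(1)\}=(\theta_n-\theta)^\top z\,\{g'(s)+o(1)\}.$$

Choose $s$ with $g'(s)\ne0$. Then $(\theta_n-\theta)^\top z/(b_n-b)$ converges for every $z\in\mathcal Z$, to a limit that does not depend on the sequence. By (iv), $\mathcal Z$ spans $\mathbb R^p$. Hence $(\theta_n-\theta)/(b_n-b)$ converges to a vector $\dot\theta$. With $w_z=\dot\theta^\top z$, we obtain for all $s$

$$\partial_bm_z(b,s-\theta^\top z)=\partial_bm_0(b,s)+w_zg'(s).$$

Put $\ell=(\log p_0)'$ and $\kappa=g'/V$. Comparing (6) at $z$ and at $0$ gives

$$(\log p_z)'(s)=\ell(s)-w_z\kappa(s).\tag{A.4}$$

Let $D_z(s)$ be the derivative of $\log p_z(s)$ along $\Gamma$, that is, the limit of its difference quotient with respect to $b$. By the chain rule, (5) and (A.4),

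$$D_z=-g'-(g+w_z)(\log p_z)'=D_0-w_z(\ell-\kappa g)+w_z^2\kappa.\tag{A.5}$$

*Step 2: If $\dot\theta\ne0$, then $\kappa$ is constant.* Fix such a point. By (iv), the function $w_z^2$ on $\mathcal Z$ is not in the span of $1$ and the coordinates of $z$. There are therefore finitely many $z_j\in\mathcal Z$ and real $c_j$ with

$$\sum_jc_j=0,\qquad\sum_jc_jz_j=0,\qquad\sum_jc_jw_{z_j}^2=1.$$

Keep these $z_j$ and $c_j$ fixed. By (A.4) and the first two equalities, $\sum_jc_j\log p_{z_j}(s)$ is constant in $s$ at every point of $\Gamma$. So is its derivative along $\Gamma$. At the chosen point this derivative equals $\kappa(s)$, by (A.5). Thus $\kappa$ is constant, and it is nonzero because $g$ is not constant.

*Step 3: Stein's identity.* By (A.4) and Step 2, $\log p_z-\log p_0$ is affine in $s$ at every point of $\Gamma$, whether or not $\dot\theta=0$. Its derivative $D_z-D_0$ is a pointwise limit of affine functions, and so is affine.

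Fix a point with $\dot\theta\ne0$, and apply (A.5) to some $z$ with $w_z\ne0$. This shows that $\ell-\kappa g$ is affine. Hence there are constants $c$ and $d_z$, with $c$ not depending on $z$, such that for all $z\in\mathcal Z$

$$\partial_u\log q_z=\kappa m_z-cu-d_z,\qquad\partial_um_z=\kappa v_z.$$

In the notation of A.3, this means

$$\partial_uM_j=\kappa M_{j+1}-(cu+d_z)M_j,\qquad j=0,1.$$

By (i), both $M_j$ and the right-hand side are integrable in $u$. Taking Fourier transforms yields

$$-i\omega E(X^je^{i\omega U}\mid z)=E\left[\{(\kappa-cb)X-c\varepsilon-d_z\}X^je^{i\omega U}\mid z\right].\tag{A.6}$$

Set $\omega=0$ and use $E(\varepsilon\mid z)=E(X\varepsilon\mid z)=0$. The equations for $j=0,1$ give $(\kappa-cb)\operatorname{var}(X\mid z)=0$. Thus $c=\kappa/b\ne0$, and then $d_z=0$.

Next differentiate (A.6) for $j=0$ at $\omega=0$. This gives $cE(\varepsilon^2\mid z)=1$ for every $z\in\mathcal Z$. So $1/c$ equals $\sigma^2=E(\varepsilon^2)$, which does not depend on the point of $\Gamma$. We have shown that, whenever $\dot\theta\ne0$,

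$$E(\varepsilon e^{i\omega U}\mid z)=i\omega\sigma^2E(e^{i\omega U}\mid z)\qquad\text{for all real }\omega.\tag{A.7}$$

*Step 4: The two cases.* Let $\Phi_z(\omega_1,\omega_2)$ be the characteristic function of $(\varepsilon,X)$ given $Z=z$. Under (iii)(a), it factors as $\phi(\omega_1)\chi_z(\omega_2)$. Under (iii)(b), it is real analytic on $\mathbb R^2$. A real analytic function that vanishes on infinitely many lines through the origin is identically zero, because each homogeneous term of its Taylor series vanishes on those lines.

Suppose first that $\dot\theta=0$ at infinitely many points of $\Gamma$. At each of them $p_z=p_0$ by (A.4), so $U$ is independent of $Z$ by (A.2). That is,
$$\Phi_z(\omega,b\omega)=\Phi_0(\omega,b\omega)\qquad\text{for all real }\omega.$$
Under (iii)(a), $\chi_z=\chi_0$ on a dense set, and hence everywhere. Under (iii)(b), $\Phi_z=\Phi_0$ by analyticity. In both cases (I) holds.

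Otherwise $\dot\theta\ne0$ at infinitely many points. By (A.7),
$$\partial_1\Phi_z+\sigma^2\omega_1\Phi_z=0$$
on infinitely many lines $\omega_2=b\omega_1$. Under (iii)(a), this gives $\phi(\omega)=\exp(-\sigma^2\omega^2/2)$ near zero. Then $\varepsilon$ has all the moments of $N(0,\sigma^2)$, and so has that distribution. Under (iii)(b), the equation holds on all of $\mathbb R^2$, and
$$\Phi_z(\omega_1,\omega_2)=\exp(-\sigma^2\omega_1^2/2)\,\Phi_z(0,\omega_2).$$
In both cases $\varepsilon$ is normal and independent of $(X,Z)$. Lemma 3 now gives (II).

For the last assertion, (I) implies $\mathcal B_0=\mathbb R\setminus\{0\}$. Conversely, if $\mathcal B_0$ is uncountable, construct $\Gamma$ from $\mathcal B_0$ with $\theta_b=0$. Then $\dot\theta=0$ everywhere, (A.4) holds without using (iv), and the first case of Step 4 applies. □

### A.6 Proof of Theorem 2

Replacing $X$ by $bX$, we may take $b=1$. If $f$ is log-concave, the kernel $f(u-x)$ has a monotone likelihood ratio, so $g$ is nondecreasing (Karlin and Rubin 1956). In any case, a monotone $g$ is nondecreasing and nonconstant by (A.2).

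Since $E(\varepsilon^2)<\infty$, we have $\int y^2\nu(y)\,dy<\infty$. For Lipschitz $h$, define

$$\mathcal Lh(s)=-\sigma_0^2h'(s)+\int\{h(s-y)-h(s)\}\,y\,\nu(y)\,dy.$$

The first term is omitted if $\sigma_0=0$. If $\sigma_0>0$, then $f$ has a bounded continuous derivative, as do the other functions to which we apply $\mathcal L$.

We use the Stein identity for infinitely divisible laws (see Arras and Houdré 2019),

$$E\{\varepsilon k(\varepsilon)\}=E\left[\sigma_0^2k'(\varepsilon)+\int\{k(\varepsilon+y)-k(\varepsilon)\}\,y\,\nu(y)\,dy\right].$$

For $k(t)=e^{i\omega t}$ it follows by differentiating (7), and Fourier inversion extends it to smooth $k$ with compact support. The right-hand side equals $\int k\,\mathcal Lf$. By continuity, $\mathcal Lf(t)=tf(t)$ for all $t$.

Put $t=s-\theta^\top z-x$, and integrate against $F_z(dx)$ and against $xF_z(dx)$. By (A.1),

$$\mathcal Lp_z=(s-\theta^\top z-g)p_z,\qquad\mathcal L(gp_z)=\{(s-\theta^\top z)g-g^2-V\}p_z.$$

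Therefore $Vp_z=g\mathcal Lp_z-\mathcal L(gp_z)$, an equation from which $\theta$ has disappeared. Explicitly,

$$\{V(s)-\sigma_0^2g'(s)\}p_z(s)=\int J(s,t)p_z(t)\,dt,\tag{A.8}$$

where $J(s,t)=\{g(s)-g(t)\}(s-t)\nu(s-t)$. The kernel $J$ is symmetric and nonnegative, and it is positive when $g(s)\ne g(t)$.

Let $\bar p=p_z+p_0$ and $r=p_z/\bar p$. Both $\bar p$ and $r\bar p$ satisfy (A.8), so

$$\int J(s,t)\{r(s)-r(t)\}\bar p(t)\,dt=0.\tag{A.9}$$

Also $\iint J(s,t)\bar p(s)\bar p(t)\,ds\,dt\le\int V\bar p^{\,2}<\infty$, because $g$ is nondecreasing and $\bar p$ is bounded. We may thus multiply (A.9) by $r(s)\bar p(s)$, integrate, and symmetrize in $s$ and $t$. This gives

$$\iint J(s,t)\{r(s)-r(t)\}^2\bar p(s)\bar p(t)\,ds\,dt=0.$$

By continuity, $r(s)=r(t)$ whenever $g(s)\ne g(t)$. Choose $s_1,s_2$ with $g(s_1)\ne g(s_2)$. Every value $g(s)$ differs from at least one of these two values, so $r$ is constant and $p_z=p_0$.

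By (A.2), $X+\varepsilon$ is independent of $Z$. Since (7) has no zeros, $F_z=F_0$, and (I) follows. □

### A.7 Proof of Corollary 2

Under (I), the index $\beta_1^\top X+\varepsilon$ is valid for every $\beta_1$. Conversely, suppose that the model holds on a nonempty open set $O$, which we may take not to contain $0$.

For $a\in O$, the scalar covariate $a^\top X$ inherits conditions (i)–(iv) and satisfies (3) for all $b$ near $1$. By Theorem 1, it satisfies (I) or (II). Split a countable dense subset of $O$ accordingly. One of the two cases then holds throughout a countable set $A$ that is dense in some ball.

Suppose that this case is (I). By continuity, the conditional characteristic functions of $(\varepsilon,X)$ given $Z=z$ and $Z=0$ agree on an open set. By analyticity they agree everywhere, which proves the claim.

Suppose that it is (II). The same argument shows that $\varepsilon$ is normal and independent of $(X,Z)$. Fix $z\in\mathcal Z$. For $a\in A$, let $\theta_a$ define the common index at $\beta_1=a$, and put $\lambda_a=\theta_a^\top z/\sigma^2$. Since $E(X\mid Q)$ is a function of that index, (A.3) gives

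$$E(X\mid Z=z)=\frac{E\{X\exp(\lambda_aa^\top X)\mid Z=0\}}{E\{\exp(\lambda_aa^\top X)\mid Z=0\}}.$$

The numerator exists because the same identity holds for the nonnegative variable $\|X\|^2$.

Two distinct exponential tilts of a distribution with positive definite covariance have distinct means, when these are finite. Indeed, the inner product of the parameter difference and the mean difference is the sum of the two Kullback–Leibler divergences. Hence $\lambda_aa$ is the same for all $a\in A$. As $A$ contains nonparallel vectors, $\lambda_a=0$ for all $a\in A$.

This holds for every $z\in\mathcal Z$. By Lemma 3, $a^\top X$ satisfies (I) for all $a\in A$, and the first case applies. □

## References

Akyol, E., Viswanatha, K., Rose, K. (2012). On conditions for linearity of optimal estimation. *IEEE Transactions on Information Theory*, *58*, 3497–3508.

Arnold, B. C., Castillo, E., Sarabia, J. M. (1999). *Conditional specification of statistical models*. New York: Springer.

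Arras, B., Houdré, C. (2019). *On Stein's method for infinitely divisible laws with finite first moment*. Cham: Springer.

Bartlett, J. W., Seaman, S. R., White, I. R., Carpenter, J. R. (2015). Multiple imputation of covariates by fully conditional specification: Accommodating the substantive model. *Statistical Methods in Medical Research*, *24*, 462–487.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society, Series B*, *36*, 192–236.

Cercignani, C. (1988). *The Boltzmann equation and its applications*. New York: Springer.

Efron, B. (2011). Tweedie's formula and selection bias. *Journal of the American Statistical Association*, *106*, 1602–1614.

Fix, E. (1949). Distributions which lead to linear regressions. In *Proceedings of the Berkeley Symposium on Mathematical Statistics and Probability* (pp. 79–91). Berkeley: University of California Press.

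Hu, Z., Follmann, D. A., Qin, J. (2010). Semiparametric dimension reduction estimation for mean response with missing data. *Biometrika*, *97*, 305–319.

Kagan, A. M., Linnik, Y. V., Rao, C. R. (1973). *Characterization problems in mathematical statistics*. New York: Wiley.

Karlin, S., Rubin, H. (1956). The theory of decision procedures for distributions with monotone likelihood ratio. *Annals of Mathematical Statistics*, *27*, 272–299.

Little, R. J. A. (1988). Missing-data adjustments in large surveys. *Journal of Business & Economic Statistics*, *6*, 287–296.

Liu, J., Gelman, A., Hill, J., Su, Y.-S., Kropko, J. (2014). On the stationary distribution of iterative imputations. *Biometrika*, *101*, 155–173.

Liu, K. (2026). Can one regularizer reproduce posterior means at two noise levels? arXiv:2609.13926.

Lukacs, E., Laha, R. G. (1964). *Applications of characteristic functions*. London: Griffin.

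Rao, C. R. (1947). Note on a problem of Ragnar Frisch. *Econometrica*, *15*, 245–249.

Reilly, M., Pepe, M. S. (1995). A mean score method for missing and auxiliary covariate data in regression models. *Biometrika*, *82*, 299–314.

Robins, J. M., Rotnitzky, A., Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, *89*, 846–866.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, *9*, 1135–1151.

Steutel, F. W., van Harn, K. (2004). *Infinite divisibility of probability distributions on the real line*. New York: Marcel Dekker.

Sun, Z., Wang, S. (2019). Semiparametric estimation in regression with missing covariates using single-index models. *Annals of the Institute of Statistical Mathematics*, *71*, 1201–1232.

Wang, S., Wang, C. (2001). A note on kernel assisted estimators in missing covariate regression. *Statistics & Probability Letters*, *55*, 439–449.
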